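# Stochastic Mirror Descent under Relative Smoothness: Minimax Rates for Every Mirror Map and an Optimal Polyak Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every Legendre mirror map, the minimax rate of stochastic convex optimization when the losses are relatively smooth and the noise is controlled only by the optimal objective difference. Up to a universal constant, the rate is an explicit function of one modulus of the mirror map, and stochastic mirror descent (SMD) attains it. Earlier results under these assumptions bound a surrogate for the objective gap, up to a neighborhood that does not shrink with the stepsize. We show that a dimension-free guarantee on the gap exists if and only if the symmetry coefficient $\alpha$ of the Bregman divergence is positive. Under interpolation the optimal rate is of order $1/(\alpha T)$, and a stochastic mirror Polyak step achieves it without tuning. With noise the rate is $T^{-1/p+o(1)}$ for an index $p\ge2$, which equals the degree when the mirror map is a polynomial. We also give matching bounds under relative strong convexity.

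## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathcal X} f(x)=\mathbb E_\xi[f_\xi(x)],\tag{1}$$
where $\mathcal X$ is closed and convex, $f$ is convex with a minimizer $x_*$, and independent copies of $\xi$ can be drawn. Each loss $f_\xi$ is $L$-smooth relative to a mirror map $\psi$. Following Loizou et al. (2021), we measure the noise by a number $\sigma^2$ with
$$f(x_*)-\mathbb E[f_\xi^*]\le\sigma^2,\qquad f_\xi^*=\inf f_\xi .$$
The case $\sigma^2=0$ is interpolation. We write $R=B_\psi(x_*;x_1)$ for the initial Bregman divergence.

D'Orazio, Loizou, Laradji and Mitliagkas (2023) proved that SMD with stepsize $\eta\le1/L$ satisfies
$$\mathbb E\Big[\frac1T\sum_{t=1}^TB_f(x_*;x_t)\Big]\le\frac R{\eta T}+\sigma^2.\tag{2}$$
This needs no bound on gradients or variances, but it leaves three questions. Can the left side be replaced by the objective gap? Can the term $\sigma^2$ be made to vanish? Is there a Polyak stepsize for this setting? The last is posed in their conclusion.

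All three answers depend on the function
$$\Theta(\tau)=\inf_{x\ne y}\frac{B_\psi(x+\tau(y-x);x)}{B_\psi(y;x)}.$$
Our main result, Theorem 5, is that for every mirror map the minimax objective gap after $T$ samples is within a universal factor of
$$\boxed{\ \mathcal E_\psi(A,\sigma^2,T)=\inf_{0<\tau<1}\ \frac{\tau}{1-\tau}\Big(\sigma^2+\frac{A}{T\,\Theta(\tau)}\Big),\qquad A=LR.\ }\tag{3}$$

### 1.1 Main Contributions

- **The minimax rate for every mirror map.** SMD with a constant stepsize attains (3). The matching lower bound holds for each $\psi$ separately, and against methods that see every sampled loss in full.
- **A dichotomy.** If the symmetry coefficient $\alpha$ of $\psi$ is positive, the gap vanishes at a polynomial rate. If $\alpha=0$, no method has a finite guarantee in terms of $LR$ and $\sigma^2$, even under interpolation.
- **Optimal adaptive stepsizes.** Under interpolation a mirror Polyak step has gap at most $4LR/(\alpha T)$, which is optimal. On bounded sets a second rule converges exactly without knowing $L$, $\sigma^2$ or $\Theta$.
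- **Strong convexity and the last iterate.** The same modulus determines the complexity under relative strong convexity. The last iterate of SMD attains (3) up to logarithmic factors.

## 2 Related Work

**Stochastic mirror descent under relative smoothness.** Relative smoothness was developed by Birnbaum et al. (2011), Bauschke et al. (2017) and Lu et al. (2018). Hanzely and Richtárik (2021) bound the objective gap under a variance condition along the trajectory. Dragomir et al. (2021) bound $B_f(x_*;x_t)$ and point out that this gives no guarantee for the averaged iterate. Hendrikx (2024) weakens the variance condition and controls a stepsize-dependent transform of $f$. Liu (2026) and Cauvin and Mertikopoulos (2026) treat heavy tails through moments of the gradient noise in a fixed norm. We know of no earlier lower bound that matches an upper bound for a general mirror map.

**Small-loss rates.** For smoothness in a norm, Srebro et al. (2010) derived the rate $A/T+\sqrt{A\sigma^2/T}$ from a self-bounding inequality. Our upper bounds follow their plan, with a self-bounding inequality that involves no norm.

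**Polyak stepsize.** The mirror stochastic Polyak stepsize of D'Orazio et al. (2023) requires a norm. Kiwiel (1997) instead takes a Bregman projection onto the Polyak half-space. Kunstner et al. (2026) prove deterministic rates for this method under relative smoothness, and leave its stochastic rate open. Our capped version uses the truncated models of Asi and Duchi (2019).

**Geometry of Bregman divergences.** The symmetry coefficient is due to Bauschke et al. (2017). The power bounds it implies are known in the theory of the Monge–Ampère equation (Forzani and Maldonado, 2004). The function $\Theta$ is a lower counterpart of the triangle scaling used for acceleration by Hanzely et al. (2021).

## 3 Background

Let $\psi$ be a Legendre function on $\mathbb R^d$ with domain $\mathcal D$, equal to $+\infty$ outside $\mathcal D$. For any function $F$ differentiable at $x$, put
$$B_F(y;x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$
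We call $F$ *$L$-smooth relative to $\psi$* if $B_F\le LB_\psi$ on $\mathcal D\times\operatorname{int}\mathcal D$. We call it *$\mu$-strongly convex relative to $\psi$* if $B_F\ge\mu B_\psi$ there.

**Assumption 1.** We have $\mathcal X\subseteq\mathcal D$ and $x_1\in\mathcal X\cap\operatorname{int}\mathcal D$. Almost surely $f_\xi$ is $L$-smooth relative to $\psi$. The function $f$ is convex, and $\mathbb E\nabla f_\xi=\nabla f$. The infimum $f_\xi^*$ is taken over $\mathcal D$.

We write $\bar x_T=\frac1T\sum_{t\le T}x_t$. The direct sum of $n$ copies of $\psi$ is $\psi^{\oplus n}(w_1,\dots,w_n)=\sum_i\psi(w_i)$. For a separable mirror map, this is the same map in a higher dimension.

### 3.1 Mirror descent

With $g_t=\nabla f_{\xi_t}(x_t)$, the SMD update is
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle g_t,x\rangle+B_\psi(x;x_t).\tag{4}$$
We use the standard three-point inequality.

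**Lemma 1** (Chen and Teboulle, 1993). *Let $m$ be convex, and let $x^+\in\operatorname{int}\mathcal D$ minimize $m+B_\psi(\cdot;x)$ over $\mathcal X$. Then for all $u\in\mathcal X$,*
$$m(x^+)+B_\psi(x^+;x)\le m(u)+B_\psi(u;x)-B_\psi(u;x^+).$$

### 3.2 Symmetry and the modulus of a mirror map

**Definition 1.** The *symmetry coefficient* is
$$\alpha=\inf\Big\{\frac{B_\psi(y;x)}{B_\psi(x;y)}:\ x\ne y\in\operatorname{int}\mathcal D\Big\}\in[0,1].$$
For $\tau\in(0,1]$, the *modulus* $\Theta(\tau)$ is the infimum of $B_\psi(x+\tau(y-x);x)/B_\psi(y;x)$ over all $y\neq x$ such that $x$ and $x+\tau(y-x)$ lie in $\operatorname{int}\mathcal D$. The ratio is zero if its denominator is infinite. We put
$$\lambda(\tau)=\Theta(\tau)/\tau .$$

For a quadratic mirror map, $\alpha=1$ and $\Theta(\tau)=\tau^2$. Proofs of the remaining statements are in the appendix.

**Lemma 2.** *The maps $\psi$ and $\psi^{\oplus n}$ have the same $\alpha$ and $\Theta$. Moreover:*

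*(a) If $\alpha=0$, then $\Theta(\tau)=0$ for all $\tau<1$.*

*(b) If $\alpha>0$, then $\mathcal D=\mathbb R^d$ and $\psi$ grows superlinearly. The function $\lambda$ is continuous and nondecreasing, and*
$$\tau^{1/\alpha}\le\lambda(\tau)\le\tau^{\alpha},\qquad\lambda(s\tau)\ge\lambda(s)\lambda(\tau).$$

*(c) If $\alpha>0$ and $\lambda(\tau)\le\frac14$, then $\lambda\big(\frac{\tau}{2k}\big)\le\frac4k\lambda(\tau)$ for every integer $k\ge1$.*

By (b), update (4) is well defined when $\alpha>0$. Part (c) is an analogue of the result of Figiel (1976) that the modulus of convexity of a norm decays at least quadratically.

## 4 Constant and Polyak stepsizes under relative smoothness

### 4.1 A self-bounding property

To control a step from $x$ to $z$, we extend it by the factor $1/\tau$. The loss cannot fall below its infimum at the far point, and $\Theta$ measures the cost of the extension.

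**Lemma 3.** *Let $\alpha>0$, and let $F$ be $L$-smooth relative to $\psi$ with infimum $F^*$. For all $x,z$ and all $\tau\in(0,1]$,*
$$\langle\nabla F(x),x-z\rangle\le\tau\,(F(x)-F^*)+\frac{L}{\lambda(\tau)}B_\psi(z;x).$$

This suggests the constant stepsize $\eta=\lambda(\tau)/L$. The choice $\tau=1$ gives $\eta=1/L$ and leads to (2). Any $\tau<1$ leaves a positive multiple of the objective gap in the analysis.

### 4.2 Polyak stepsize

Define the truncated model
$$m_t(x)=\big(f_{\xi_t}(x_t)-f_{\xi_t}^*+\langle g_t,x-x_t\rangle\big)_+ .$$
The *stochastic mirror Polyak step* with cap $\eta_b$ is
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta_b\,m_t(x)+B_\psi(x;x_t).\tag{5}$$
For $\eta_b=\infty$, this means the Bregman projection onto $\mathcal X\cap\{m_t=0\}$. In the unconstrained Euclidean case, (5) is SPS$_{\max}$ of Loizou et al. (2021) with $c=1$.

## 5 Convergence with constant stepsize

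In Sections 5 and 6, Assumption 1 holds and $\alpha>0$. In this section the individual losses need not be convex.

### 5.1 Relative smoothness and convexity

**Theorem 1.** *Let $\tau\in(0,1)$ and $\eta\le\lambda(\tau)/L$. Then SMD satisfies*
$$\mathbb E f(\bar x_T)-f(x_*)\le\frac1{1-\tau}\Big(\frac R{\eta T}+\tau\sigma^2\Big),$$
$$\mathbb E f(x_T)-f(x_*)\le\frac{(eT)^\tau}{1-\tau}\Big(\frac R{\eta T}+\sigma^2\Big)-\sigma^2.$$

Taking $\eta=\lambda(\tau)/L$ and optimizing the first bound gives (3). Replacing $\tau$ by $\tau/(2\log(eT))$ in the second shows that the last iterate loses at most a factor $O\big((2\log (eT))^{1/\alpha}\big)$. For Euclidean last-iterate bounds of this kind, see Attia et al. (2025).

### 5.2 Relative smoothness and strong convexity

**Theorem 2.** *Let $f$ be $\mu$-strongly convex relative to $\psi$, and put $\kappa=L/\mu$. Let $\sigma^2>0$ and $\lambda(\tau)\le\frac14$. SMD with piecewise constant stepsizes returns $\hat x$ with*
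$$\mathbb E f(\hat x)-f(x_*)\le\frac{3\tau}{1-\tau}\sigma^2$$
*after at most*
$$\frac{13\kappa}{\lambda(\tau)}+4\kappa\log_+\frac{\mu R}{\tau\sigma^2}$$
*steps, where $\log_+=\max\{\log,0\}$.*

## 6 Convergence with adaptive stepsizes

### 6.1 The mirror Polyak step

**Theorem 3.** *Let $f_\xi$ be convex almost surely. For any $\tau\in(0,1)$, put $\eta=\min\{\eta_b,\lambda(\tau)/L\}$. Update (5) with $\eta_b<\infty$ satisfies*
$$\mathbb E f(\bar x_T)-f(x_*)\le\frac{R}{(1-\tau)\eta T}+\Big(\frac{\eta_b}{(1-\tau)\eta}-1\Big)\sigma^2 .$$
*Under interpolation, update (5) with $\eta_b=\infty$ satisfies*
$$\mathbb E f(\bar x_T)-f(x_*)\le\frac{4LR}{\alpha T}.$$

The cap $\eta_b=\lambda(\tau)/L$ recovers (3). The uncapped method uses neither $L$, $R$ nor $\alpha$.

### 6.2 Exact convergence without interpolation

Suppose $\mathcal X$ is compact and $B_\psi\le D$ on $\mathcal X\times\mathcal X$. Define
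$$\delta_t(\beta)=\max_{z\in\mathcal X}\ \langle g_t,x_t-z\rangle-\beta B_\psi(z;x_t).$$
This function is nonnegative, continuous and nonincreasing. Starting from $\beta_0=0$, let $\beta_t\ge\beta_{t-1}$ be the solution of
$$(\beta_t-\beta_{t-1})D=\delta_t(\beta_t),\tag{6}$$
and let $x_{t+1}$ attain the maximum in $\delta_t(\beta_t)$. This is SMD with stepsize $1/\beta_t$. Balancing rules of this type appear in Orabona and Pál (2018) and Rodomanov et al. (2024).

**Theorem 4.** *For all $T$ and all $\tau\in(0,\frac12)$, rule (6) satisfies*
$$\mathbb E f(\bar x_T)-f(x_*)\le\frac{2\tau}{1-2\tau}\Big(\sigma^2+\frac{LD}{T\,\Theta(\tau)}\Big).$$

When the best $\tau$ in (3) is at most $\frac14$, the bound is at most $4\mathcal E_\psi(LD,\sigma^2,T)$. The rule needs only $D$.

## 7 Optimality for every mirror map

### 7.1 Convex losses

Fix $\psi$, $A>0$ and $\sigma^2\ge0$. A *setup* consists of an integer $n$, a feasible set $\mathcal X\subseteq\mathcal D^n$, a starting point $x_1$ and a constant $L$. A distribution of losses is *admissible* if:

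- the losses are convex and $L$-smooth relative to $\psi^{\oplus n}$;
- $LB_{\psi^{\oplus n}}(x_*;x_1)\le A$;
- the optimal objective difference is at most $\sigma^2$.

An estimator knows the setup, $A$ and $\sigma^2$. It sees $T$ independent losses in full and returns a possibly random $\hat x\in\mathcal X$. Define
$$\mathcal M_\psi(A,\sigma^2,T)=\sup_{\text{setups}}\ \inf_{\hat x}\ \sup_{\text{admissible}}\ \mathbb Ef(\hat x)-f(x_*).$$

**Theorem 5.** *For every Legendre $\psi$ and all $A>0$, $\sigma^2\ge0$ and $T\ge1$,*
$$\tfrac1{400}\,\mathcal E_\psi(A,\sigma^2,T)\le\mathcal M_\psi(A,\sigma^2,T)\le\mathcal E_\psi(A,\sigma^2,T).$$
*The lower bound already holds with $n=2$. It also holds with $n=4T$ for finite sums in which all losses have the same value of $f_\xi(x_*)-f_\xi^*$.*

The last sentence shows that an almost sure bound on the objective difference would not improve the dimension-free rate.

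**Corollary 1.** *If $\alpha=0$, then $\mathcal M_\psi=\infty$ for all $A$, $\sigma^2$ and $T$. If $\alpha>0$, then*
$$\frac{A}{32\alpha T}\le\mathcal M_\psi(A,0,T)\le\frac{4A}{\alpha T}.$$
*In that case the limit $p=\lim_{\tau\to0}\log\Theta(\tau)/\log\tau$ exists and lies in $[2,1+1/\alpha]$. For fixed $A,\sigma^2>0$,*
$$\mathcal M_\psi(A,\sigma^2,T)=T^{-1/p+o(1)}.$$

### 7.2 Strongly convex objectives

**Theorem 6.** *Let $\alpha>0$, $\kappa\ge1$, $\sigma^2>0$ and $\lambda(\tau)\le\frac1{16}$. There are $n$, $\mu$, $x_1$ and a finite family of unconstrained problems such that:*

- *the losses are convex and $\kappa\mu$-smooth, and $f$ is $\mu$-strongly convex, all relative to $\psi^{\oplus n}$;*
- *the optimal objective difference is $\sigma^2$, and $\mu R\le128\tau\sigma^2$;*
- *every estimator using $T\le\kappa/(4\lambda(\tau))$ samples has expected gap at least $\frac{\tau}{4(1-\tau)}\sigma^2$ on some member of the family.*

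On these problems Theorem 2 uses at most $15\kappa/\lambda(\tau)$ steps. The two theorems therefore agree up to universal constants in both accuracy and sample size.

### 7.3 Mirror descent examples

**Proposition 1.** *If $\psi$ is a strictly convex polynomial of degree $p$, then $(\tau/4)^p\le\Theta(\tau)\le\tau^p$.*

This gives the following rates, up to constants depending only on $p$. The last column holds for large $T$.

| Mirror map | Convex | Strongly convex |
|---|---|---|
| Quadratic | $A/T+\sqrt{A\sigma^2/T}$ | $\sigma^2\kappa/T$ |
| Polynomial of degree $p$ | $A/T+(\sigma^2)^{1-1/p}(A/T)^{1/p}$ | $\sigma^2(\kappa/T)^{1/(p-1)}$ |

For example, the quartic map $\frac14\|x\|_2^4+\frac12\|x\|_2^2$ has minimax rate $T^{-1/4}$, although it is strongly convex.

The negative entropy and the log barrier have $\alpha=0$, because their domains are not the whole space. By Corollary 1 they need a further assumption. The next result gives a sufficient one for each. For the simplex we use the constrained difference of D'Orazio et al. (2023),
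$$\sigma_{\mathcal X}^2=f(x_*)-\mathbb E\inf_{\mathcal X}f_\xi .$$

**Proposition 2.** *Let $M=\max\{L,V\}$ and $\eta\le1/(6M)$.*

*(a) Let $\mathcal X$ be the simplex and $\psi$ the negative entropy. Let each $f_\xi$ be convex and $L$-smooth relative to $\psi$ on $\mathcal X$, with $\sup_{\mathcal X}f_\xi-\inf_{\mathcal X}f_\xi\le V$. Then exponentiated gradient satisfies*
$$\mathbb Ef(\bar x_T)-f(x_*)\le\frac{2R}{\eta T}+6\eta M\sigma_{\mathcal X}^2 .$$

*(b) Let $\psi(x)=-\sum_j\log x_j$. Suppose Assumption 1 holds and $x_j\partial_jf_\xi(x)\le V$ on $\mathcal X$. Then SMD satisfies the same bound with $\sigma^2$ in place of $\sigma_{\mathcal X}^2$.*

Part (b) covers the Poisson losses $\langle a_i,x\rangle-b_i\log\langle a_i,x\rangle$ on bounded sets, with $L=\max_ib_i$ and $V=\sup_{x\in\mathcal X}\max_{i,j}a_{ij}x_j$.

### 7.4 Comparison with related works

The constant stepsize results of D'Orazio et al. (2023) hold for all mirror maps, and with $\sigma_{\mathcal X}^2$ in place of $\sigma^2$. At that level of generality their form is unavoidable, in three ways.

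First, by Corollary 1, $B_f$ in (2) cannot be replaced by the objective gap when $\alpha=0$.

Second, $\sigma^2$ cannot be replaced by $\sigma^2_{\mathcal X}$ in Theorem 5, for any mirror map. See the remark in Appendix D.1.

Third, the neighborhood need not vanish even for $B_\psi(x_*;\hat x)$. Take the entropy in one dimension and $f_\xi(x)=B_\psi(x;1)+\xi x$. Either $\xi\equiv0$, or $\xi=2T$ with probability $1/(2T)$ and $\xi=0$ otherwise. Both problems have $L=\mu=1$ and $\sigma^2\le1$, and their minimizers are $1$ and $1/e$. Yet their $T$ samples coincide with probability at least $\frac12$.

## 8 Conclusions and future work

Under a finite optimal objective difference, the modulus $\Theta$ determines the complexity of relatively smooth stochastic optimization. SMD attains it whenever it is finite, and a Polyak step attains it without tuning under interpolation.

Theorem 5 takes the worst case over the feasible set, the starting point, the split of $A$ into $L$ and $R$, and direct sums of $\psi$. A particular setup can be easier, and a local version of the characterization is open. It is also open whether the diameter $D$ in Theorem 4 can be replaced by a bound on $R$.

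## Appendix

Appendices A to D contain the proofs for Sections 3–4, 5, 6 and 7 respectively. We abbreviate $B=B_\psi$ and put
$$\Delta_t=f_{\xi_t}(x_t)-f_{\xi_t}^*,\qquad \tilde f=f-\mathbb Ef_\xi^*.$$
Thus $\tilde f\ge0$ and $\tilde f(x_*)\le\sigma^2$. The symbol $\mathbb E_t$ conditions on $\xi_1,\dots,\xi_{t-1}$.

For a pair $x\ne y$ we use the notation
$$z(s)=x+s(y-x),\qquad b(s)=B(z(s);x),\qquad h(s)=B(z(s);y).$$
The function $b$ is convex, with $b(0)=b'(0)=0$. When the points involved are interior,
$$sb'(s)=B(z(s);x)+B(x;z(s)),\qquad h(s)=b(s)-b(1)+(1-s)b'(1).\tag{7}$$
In particular $b'(1)=b(1)+h(0)$. On $[0,1]$ the function $h$ is convex and strictly decreasing, with $h(1)=0$.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 2

(a) Let $x\ne z$ be interior points, and choose $y$ so that $z(\tau)=z$. Convexity and (7) give
$$b(1)\ge(1-\tau)b'(\tau)\ge\frac{1-\tau}\tau B(x;z).$$
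Hence $\Theta(\tau)\le\frac\tau{1-\tau}\,B(z;x)/B(x;z)$. Take the infimum over $x$ and $z$.

(b) As long as $z(s)$ is interior, (7) gives
$$(1+\alpha)b(s)\le sb'(s)\le(1+1/\alpha)b(s).$$
So $b(s)/s^{1+\alpha}$ is nondecreasing and $b(s)/s^{1+1/\alpha}$ is nonincreasing.

If the ray reached the boundary of $\mathcal D$ at a finite $s$, then $b'$ would stay bounded up to that point. For a Legendre function this derivative tends to infinity (Rockafellar, 1970, Lemma 26.2). Hence $\mathcal D=\mathbb R^d$.

The two monotonicity statements give $\tau^{1+1/\alpha}\le\Theta(\tau)\le\tau^{1+\alpha}$. They also give $B(se;0)\ge s^{1+\alpha}B(e;0)$ for $s\ge1$ and unit vectors $e$, which is superlinear growth.

Each function $b(\tau)/\tau$ is nondecreasing, so $\lambda$ is nondecreasing. Next, $b(s\tau)\ge\Theta(s)b(\tau)\ge\Theta(s)\Theta(\tau)b(1)$, which gives the product inequality. Continuity follows from $s^{1/\alpha}\lambda(\tau)\le\lambda(s\tau)\le\lambda(\tau)$.

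(c) Take a pair for which $\theta=b(\tau)/b(1)$ is close to $\Theta(\tau)$. By convexity, $b'(\tau/2)\le2b(\tau)/\tau$.

Split $[0,\tau/2]$ into $k$ intervals of length $\ell=\tau/(2k)$. On one of them, say $[a,a+\ell]$, the derivative $b'$ increases by at most $2b(\tau)/(\tau k)$. Therefore
$$B(z(a+\ell);z(a))\le b(\tau)/k^2 .$$
Since $b(a)\le ab'(a)$, we also have
$$B(y;z(a))=b(1)-b(a)-(1-a)b'(a)\ge b(1)-b'(a)\ge(1-2\theta/\tau)\,b(1).$$
The point $z(a+\ell)$ lies a fraction $\ell/(1-a)\ge\ell$ of the way from $z(a)$ to $y$. So $\Theta(\ell)\le\theta/(k^2(1-2\theta/\tau))$. Letting $\theta\to\Theta(\tau)\le\tau/4$ gives $\Theta(\ell)\le2\Theta(\tau)/k^2$. Divide by $\ell$.

Finally, the divergence of $\psi^{\oplus n}$ is the sum of the divergences of the blocks. The inequalities defining $\alpha$ and $\Theta$ add over blocks, so neither quantity decreases. Moving a single block shows that neither increases. ∎

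### A.2 Proof of Lemma 3

Let $y=x+(z-x)/\tau$. Then $B(y;x)\le B(z;x)/\Theta(\tau)$, so
$$F^*\le F(y)\le F(x)+\frac1\tau\langle\nabla F(x),z-x\rangle+\frac{L}{\Theta(\tau)}B(z;x).$$
Multiply by $\tau$ and rearrange. ∎

## B Proofs for Section 5

Let $\tau\in(0,1]$ and $\eta\le\lambda(\tau)/L$. Lemma 3 gives
$$\eta\langle g_t,x_t-x_{t+1}\rangle-B(x_{t+1};x_t)\le\eta\tau\Delta_t.\tag{8}$$
Together with Lemma 1, this yields
$$B(u;x_{t+1})\le B(u;x_t)-\eta\langle g_t,x_t-u\rangle+\eta\tau\Delta_t .$$
If $u\in\mathcal X$ depends only on $\xi_1,\dots,\xi_{t-1}$, taking $\mathbb E_t$ gives
$$\mathbb E_tB(u;x_{t+1})\le B(u;x_t)-\eta B_f(u;x_t)-\eta(1-\tau)\tilde f(x_t)+\eta\tilde f(u).\tag{9}$$

### B.1 Proof of Theorem 1

Let $S_m=\sum_{t=T-m+1}^T\mathbb E\tilde f(x_t)$. Sum (9) with $u=x_*$ and use $B_f\ge0$:
$$\frac{S_T}T\le\frac1{1-\tau}\Big(\frac R{\eta T}+\tilde f(x_*)\Big).\tag{10}$$
Subtracting $\tilde f(x_*)$ and applying Jensen's inequality proves the first bound.

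For the second bound we use the suffix argument of Shamir and Zhang (2013). Sum (9) over the last $m$ steps with $u=x_{T-m+1}$. The initial divergence is zero, so
$$(1-\tau)S_m\le m(S_m-S_{m-1}).$$
For $m\ge2$ this says $\frac{S_{m-1}}{m-1}\le\big(1+\frac\tau{m-1}\big)\frac{S_m}m$. Hence
$$\mathbb E\tilde f(x_T)=S_1\le\frac{S_T}T\prod_{i=1}^{T-1}\Big(1+\frac\tau i\Big)\le(eT)^\tau\frac{S_T}T .$$
Insert (10) and subtract $\tilde f(x_*)$. The resulting coefficient of $\tilde f(x_*)$ is positive, so $\tilde f(x_*)$ may be replaced by $\sigma^2$. ∎

### B.2 Proof of Theorem 2

Use $B_f\ge\mu B$ and $\tilde f(x_t)\ge\tilde f(x_*)$ in (9). For any $s\in(0,1]$, a run of $N$ steps with $\eta\le\lambda(s)/L$ then satisfies
$$\mathbb EB(x_*;x_{\rm end})\le e^{-\mu\eta N}\,\mathbb EB(x_*;x_{\rm start})+s\sigma^2/\mu.\tag{11}$$

Let $\tau_k=\min\{1,16^k\tau\}$, and let $K\ge1$ be the first index with $\lambda(\tau_K)>\frac14$. It exists because $\lambda(1)=1$. Lemma 2(c), with its integer equal to $8$, gives $\lambda(\tau_k)\ge2^k\lambda(\tau)$ for $k<K$. The method has three phases.

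1. Run $\lceil4\kappa\log_+(\mu R/(\tau\sigma^2))\rceil$ steps with $\eta=1/(4L)$. By (11) with $s=\tau_K$, the expected divergence is then at most $2\tau_K\sigma^2/\mu$.
2. For $k=K-1,\dots,0$, run $\lceil4\kappa/\lambda(\tau_k)\rceil$ steps with $\eta=\lambda(\tau_k)/L$. Since $32e^{-4}<1$, induction with (11) shows that stage $k$ ends with expected divergence at most $2\tau_k\sigma^2/\mu$.
3. Run $\lceil\kappa/\lambda(\tau)\rceil$ steps with $\eta=\lambda(\tau)/L$, and return the average of the points queried in this phase.

Apply Theorem 1 conditionally on the start of phase 3. The gap is at most $(2\tau\sigma^2+\tau\sigma^2)/(1-\tau)$. Phases 2 and 3 take at most $10\kappa/\lambda(\tau)$ and $2\kappa/\lambda(\tau)$ steps. Rounding in phase 1 adds at most one step. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 3

Since $\eta\le\lambda(\tau)/L$, Lemma 3 gives, for every $z$,
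$$m_t(z)\ge\Delta_t-\langle g_t,x_t-z\rangle\ge(1-\tau)\Delta_t-B(z;x_t)/\eta .$$
Also $m_t\ge0$ and $\eta\le\eta_b$. With Lemma 1, we obtain
$$(1-\tau)\eta\Delta_t\le\eta_bm_t(x_{t+1})+B(x_{t+1};x_t)\le\eta_bm_t(x_*)+B(x_*;x_t)-B(x_*;x_{t+1}).$$
Convexity gives $m_t(x_*)\le f_{\xi_t}(x_*)-f_{\xi_t}^*$. Taking expectations and summing,
$$\frac1T\sum_{t\le T}\mathbb E\tilde f(x_t)\le\frac{R/T+\eta_b\tilde f(x_*)}{(1-\tau)\eta}.$$
Subtract $\tilde f(x_*)$ and apply Jensen's inequality to get the first claim.

Under interpolation $m_t(x_*)=0$ almost surely, so the projection exists. The same inequalities hold with both $m_t$ terms absent and $\eta=\lambda(\tau)/L$. Take $\tau=1/(1+\alpha)$. By Lemma 2(b),
$$\frac1{(1-\tau)\lambda(\tau)}\le\frac{(1+\alpha)^{1+1/\alpha}}\alpha\le\frac4\alpha,\tag{12}$$
which proves the second claim. ∎

### C.2 Proof of Theorem 4

Lemma 1 gives
$$\langle g_t,x_t-x_*\rangle\le\delta_t(\beta_t)+\beta_t\big(B(x_*;x_t)-B(x_*;x_{t+1})\big).$$
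For $\beta_t=0$ this holds by the definition of $\delta_t$. By (6), the first terms sum to $\beta_TD$. By summation by parts, the second terms sum to at most $\beta_TD$.

Put $\beta=L/\lambda(\tau)$. The steps with $\beta_t\le\beta$ contribute at most $\beta D$ to $\sum_t\delta_t(\beta_t)$. Every other step has $\delta_t(\beta_t)\le\tau\Delta_t$ by Lemma 3. Therefore
$$\sum_{t\le T}\langle g_t,x_t-x_*\rangle\le2\beta D+2\tau\sum_{t\le T}\Delta_t .$$
Let $G=\frac1T\sum_t\mathbb Ef(x_t)-f(x_*)$. Taking expectations gives $G\le2\beta D/T+2\tau(G+\sigma^2)$. Rearrange and apply Jensen's inequality. ∎

## D Proofs for Section 7

Both lower bounds hide information in losses that the sample is likely to miss, a classical device (Nemirovski and Yudin, 1983). The losses are divergences of $\psi$ itself, so they are available for every mirror map.

### D.1 Proof of Theorem 5

If $\alpha=0$, then $\mathcal E_\psi=\infty$. Otherwise the upper bound follows from Theorem 1 applied to $\psi^{\oplus n}$. We prove the lower bound.

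**Construction.** Fix interior points $x\ne y$, a number $\tau\in(0,1]$ and an integer $k$ with $1\le k\le2T$. Take $n=2k$ blocks $w_{i,j}$, with $i\le k$ and $j\in\{1,2\}$. Let $x_1=(x,\dots,x)$. Let $\mathcal X$ be the product of $k$ copies of the triangle
$$\{(z(s),z(s')):\ s,s'\ge0,\ s+s'\le\tau\}.$$

Draw hidden labels $j_1,\dots,j_k\in\{1,2\}$ independently and uniformly. For each $i$, a sample equals the loss $L\,B(w_{i,j_i};y)$ with probability $1/(2T)$. With the remaining probability it is the zero loss. All these losses are convex, are $L$-smooth relative to $\psi^{\oplus n}$, and have infimum zero.

The minimizer places $z(\tau)$ in each labelled block and $x$ in the others. Hence
$$R=k\,b(\tau),\qquad f(x_*)-\mathbb Ef_\xi^*=\frac{kL\,h(\tau)}{2T}.$$

Index $i$ is absent from the sample with probability $(1-\frac1{2T})^T\ge\frac12$. On that event $j_i$ is uniform and independent of the output $(z(s),z(s'))$ in triangle $i$. Since $h$ is convex and decreasing,
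$$\tfrac12\big(h(s)+h(s')\big)\ge h(\tau/2).$$
Each triangle always contributes a nonnegative amount to the gap. So the expected gap, averaged over labels, is at least $kL\gamma/(4T)$, where $\gamma=h(\tau/2)-h(\tau)$.

Choose the largest $L$ for which the problems are admissible. This gives
$$\mathcal M_\psi\ge\min\Big\{\frac{A\gamma}{4T\,b(\tau)},\ \frac{\sigma^2\gamma}{2h(\tau)}\Big\},\tag{13}$$
where the second term is omitted if $\tau=1$. The choices $k=1$ and $k=2T$ give the two special forms in the theorem.

**Interpolation.** Take $\tau=1$, so that $\gamma=h(\frac12)$. Choose pairs with $b(1)/h(0)\to\alpha$.

If $\alpha\ge\frac12$, then $\gamma\ge\Theta(\frac12)h(0)\ge h(0)/8$. If $\alpha<\frac12$, we may assume $b(1)\le h(0)/2$, and (7) gives $\gamma\ge\frac12(h(0)-b(1))\ge h(0)/4$. In both cases (13) yields
$$\mathcal M_\psi\ge\frac A{32\alpha T}.\tag{14}$$
This settles the case $\alpha=0$. Assume $\alpha>0$ from now on.

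**Noise.** Let $\tau_0$ be the smallest solution of $\lambda(\tau_0)=\frac14$, and let $\tau<\tau_0$. Choose pairs with $b(\tau)/b(1)\to\Theta(\tau)$ and $b(\tau)\le\tau b(1)/4$.

Convexity of $h$ and $h(1)=0$ give
$$\gamma\ge\frac{\tau}{2(1-\tau)}h(\tau).$$
Convexity of $b$ gives $b'(1)\ge\frac{b(1)-b(\tau)}{1-\tau}\ge\frac{3b(1)}{4(1-\tau)}$. By (7),
$$\gamma\ge\frac\tau2b'(1)-b(\tau)\ge\frac{\tau}{8(1-\tau)}b(1).$$
Substituting both bounds into (13),
$$\mathcal M_\psi\ge\frac\tau{1-\tau}\min\Big\{\frac A{32T\,\Theta(\tau)},\ \frac{\sigma^2}4\Big\}.\tag{15}$$

**Combining the bounds.** Suppose $\sigma^2>A/(T\Theta(\tau_0))$. By continuity, some $\tau<\tau_0$ satisfies $\sigma^2=A/(T\Theta(\tau))$. Then $\mathcal E_\psi\le\frac{2\tau}{1-\tau}\sigma^2$, and (15) gives $\mathcal M_\psi\ge\mathcal E_\psi/64$.

Otherwise, evaluating (3) at $\tau_0$ gives $\mathcal E_\psi\le8A/((1-\tau_0)T)$. Lemma 2(b) gives $\tau_0\le4^{-\alpha}\le1-\frac34\alpha$. Hence $\mathcal E_\psi\le32A/(3\alpha T)$, and (14) gives $\mathcal M_\psi\ge\mathcal E_\psi/400$. ∎

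**Remark.** In the construction, replace $L\,B(\cdot;y)$ by an affine function equal to $K(\tau-s)$ at $z(s)$. The new losses are smooth relative to every $\psi$, and $\sigma_{\mathcal X}^2=0$. The same argument gives a gap of at least $K\tau/(8T)$, where $K$ is arbitrary.

### D.2 Proof of Corollary 1

The claims for $\alpha=0$ and for $\sigma^2=0$ follow from (12) and (14).

For $\alpha>0$, the function $u\mapsto-\log\Theta(e^{-u})$ is continuous and subadditive. So $p$ exists by Fekete's lemma. Lemma 2(b) gives $p\le1+1/\alpha$, and Lemma 2(c) with $k\to\infty$ gives $p\ge2$. Substituting $\Theta(\tau)=\tau^{p+o(1)}$ into (3) gives the rate. ∎

### D.3 Proof of Theorem 6

**One block.** Put $q=2\lambda(\tau)\le\frac18$, and choose $x\ne y$ with $b(\tau)\le q\tau b(1)$. Let $H=B(x;y)$ and $v=\nabla\psi(y)-\nabla\psi(x)$. Define
$$F(w)=(1-q)B(w;x)+qB(w;y)=B(w;x)+qH-q\langle v,w-x\rangle .$$
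Let $w_*$ minimize $F$, and put $N=F(w_*)>0$. Since $F-\psi$ is affine, $F(w)=N+B(w;w_*)$.

We have $\langle v,y-x\rangle=H+b(1)$, so
$$N\le F(z(\tau))=b(\tau)+qH-q\tau(H+b(1))\le(1-\tau)qH .$$
Since $F(x)=qH$, it follows that
$$B(x;w_*)=qH-N\ge\frac\tau{1-\tau}N.\tag{16}$$

**The initial divergence.** We show that $r=B(w_*;x)$ is at most $128\tau N$. The first formula for $F$ gives $r\le N/(1-q)\le2N$, which suffices if $\tau\ge\frac1{64}$.

Otherwise put $\tau'=32\tau<\frac12$. Either $\lambda(\tau')>\frac14$, or Lemma 2(c) with $k=16$ applies at $\tau'$. In both cases $\lambda(\tau')\ge2q$. Lemma 3, applied to $B(\cdot;y)$, gives $\langle v,w_*-x\rangle\le\tau'H+r/(2q)$. The second formula for $F$ then yields
$$qH\ge N\ge r/2+(1-\tau')qH .$$
Hence $r\le2\tau'qH$ and $qH\le2N$. Together these give $r\le128\tau N$.

**The family.** Take $n\ge1+1/\lambda(\frac12)$ and put
$$\Psi=\psi^{\oplus n},\qquad\mu=\sigma^2/N,\qquad L=\kappa\mu,\qquad x_1=(x,\dots,x).$$
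Let $y^{(j)}$ be $x_1$ with block $j$ replaced by $y$. In problem $j$, the loss is

- $LB_\Psi(\cdot;y^{(j)})$ with probability $q/\kappa$,
- $LB_\Psi(\cdot;x_1)$ with probability $(1-q)/\kappa$,
- zero otherwise.

Then $f(w)=\mu F(w_j)+\mu\sum_{i\ne j}B(w_i;x)$. This function is $\mu$-strongly convex relative to $\Psi$. Its optimal objective difference is $\mu N=\sigma^2$, and $\mu R=\mu r\le128\tau\sigma^2$.

**The error.** Let $j$ be uniform. With probability at least $1-Tq/\kappa\ge\frac12$, no loss of the first kind appears. On that event $\hat x$ is independent of $j$, and its gap averaged over $j$ equals
$$\frac\mu n\sum_{i=1}^n\big[B(\hat x_i;w_*)+(n-1)B(\hat x_i;x)\big].$$
Apply convexity and Lemma 3, with parameter $\frac12$, to $B(\cdot;w_*)$ at $x$. For every $w$,
$$B(w;w_*)\ge\tfrac12B(x;w_*)-B(w;x)/\lambda(\tfrac12).$$
So each bracket is at least $\frac12B(x;w_*)$. By (16), the expected gap is at least $\frac{\tau}{4(1-\tau)}\sigma^2$. ∎

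### D.4 Proof of Proposition 1

The function $b$ is a polynomial of degree at most $p$, and $0\le b\le b(\tau)$ on $[0,\tau]$. Chebyshev's growth bound states that a polynomial of degree at most $p$, bounded by $1$ on $[-1,1]$, is at most $(2u)^p$ at any $u\ge1$. Rescaling, with $u=2/\tau-1$, gives $b(1)\le(4/\tau)^pb(\tau)$.

For the upper bound, send $y$ to infinity in a direction where the leading form of $\psi$ is nonzero. Then $b(\tau)/b(1)\to\tau^p$. ∎

### D.5 Proof of Proposition 2

We verify (8) with $\tau=3\eta M\le\frac12$. Inequalities (9) and (10) then give the result. In part (a), $f_\xi^*$ stands for the infimum over the simplex.

Drop the index $t$ and put
$$\varphi(\eta)=\sup_z\ \eta\langle g,x-z\rangle-B(z;x).$$
The supremum is over the simplex in (a) and over the positive orthant in (b). Relative smoothness gives $\varphi(1/M)\le\Delta/M$. It remains to show $\varphi(\eta)\le3\eta^2M\Delta$.

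(a) Let $a_j=\langle g,x-e_j\rangle$. Convexity gives $a_j\ge-V$, and $\sum_jx_ja_j=0$. With $\chi(a)=e^a-1-a$,
$$e^{\varphi(\eta)}-1=\sum_jx_j\,\chi(\eta a_j).$$
The function $\chi(a)/a^2$ is increasing, with values $1/e$ at $-1$ and $\frac12$ at $0$. So $\chi(sa)\le\frac e2s^2\chi(a)$ for $a\ge-1$ and $s\in[0,1]$. Since $\Delta/M\le1$,
$$\varphi(\eta)\le\tfrac e2(\eta M)^2\big(e^{\Delta/M}-1\big)\le\tfrac e2(e-1)\eta^2M\Delta\le3\eta^2M\Delta .$$

(b) Here $\varphi(\eta)=\sum_j\chi(\eta x_jg_j)$, where $\chi(a)=a-\log(1+a)$ for $a>-1$ and $\chi(a)=\infty$ otherwise. Because $\varphi(1/M)$ is finite, $x_jg_j/M\in(-1,1]$. This also shows that update (4) is well defined.

The function $\chi(a)/a^2$ is decreasing, with values $\frac12$ at $0$ and $1-\log2>\frac14$ at $1$. So $\chi(sa)\le2s^2\chi(a)$ for $a\in(-1,1]$ and $s\in[0,1]$. Hence $\varphi(\eta)\le2\eta^2M\Delta$. ∎
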